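# A SHORT PROOF OF THE CONVERGENCE OF TWO-STAGE METHODS FOR SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Migallón, Penadés and Szyld on non-stationary two-stage multisplitting methods for consistent singular systems. The theorem applies to $M$-matrices with property c, with a regular outer splitting, weak regular inner splittings, nonnegative weights and bounded numbers of inner iterations. It gives convergence when the iteration matrices, with the eigenvalue one projected out, are strict contractions in a common matrix norm. The proof reduces to one identity for the residuals. The existence of the group inverses in the hypothesis is also proved from first principles.

**Key words.** Singular linear systems, two-stage iterations, multisplittings, $M$-matrices, group inverse, Markov chains.

**AMS(MOS) subject classification.** 65F10, 15A09.

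## 1. Introduction

Consider a consistent system of $n$ linear equations
$$Ax=b, \tag{1}$$
where $A$ is a possibly singular $M$-matrix with *property c*. This means that $A=s(I-B)$, where $s>0$, $B\ge O$, and the powers of $B$ converge. The equations for the stationary distributions of a finite Markov chain are of this kind.

A two-stage method starts from an outer splitting $A=M-N$ and solves each system with matrix $M$ only approximately. To do so it uses inner splittings $M=F_\ell-G_\ell$, $1\le\ell\le m$, whose results are combined by nonnegative diagonal weights $E_\ell$ with $\sum_\ell E_\ell=I$. Two-stage Block-Jacobi, with or without overlap, is the main example.

**Algorithm 1.** Choose $x_0$ and integers $q(\ell,i)\ge1$. For $i=1,2,\ldots$, set $y_{\ell,0}=x_{i-1}$ for each $\ell$, and compute
$$F_\ell\, y_{\ell,j}=G_\ell\, y_{\ell,j-1}+Nx_{i-1}+b,\quad 1\le j\le q(\ell,i),\qquad\quad x_i=\sum_{\ell=1}^m E_\ell\, y_{\ell,q(\ell,i)}.$$

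Put $L_\ell=F_\ell^{-1}G_\ell$. Unrolling the inner loop gives $x_i=T_ix_{i-1}+R_ib$, where
$$H_i=\sum_{\ell=1}^m E_\ell L_\ell^{q(\ell,i)},\qquad R_i=\sum_{\ell=1}^m E_\ell\sum_{j=0}^{q(\ell,i)-1}L_\ell^{\,j}F_\ell^{-1},\qquad T_i=H_i+R_iN. \tag{2}$$

Bru, Elsner and Neumann [3] studied two-stage methods for singular systems by means of paracontracting matrices. Migallón, Penadés and Szyld [7, Theorem 3.6] treated Algorithm 1 for a regular outer splitting, weak regular inner splittings and bounded $q(\ell,i)$. They proved convergence when all the matrices
$$Q_i=T_i(I-T_i)(I-T_i)^{\#} \tag{3}$$
have norm less than one in a common matrix norm. This is the theorem reproved here.

Their proof has two parts. The first shows that the group inverses in (3) exist. It constructs a $\{1,2\}$-inverse of $I-T_i$ and invokes three results on singular $M$-matrices, due to Neumann and Plemmons [8], Plemmons [10, Theorem 2], and Berman and Plemmons [1, Theorem 6.4.12]. The second part expands $T_i\cdots T_1$ in terms of the $Q_i$ and the projections $T_i-Q_i$, and then verifies the Cauchy criterion.

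A shorter route to the second part is known. In a basis adapted to the common fixed space, the factors become block triangular with an identity block. Their left products converge if the other diagonal blocks contract uniformly and the off-diagonal blocks are bounded; see Daubechies and Lagarias [5] and the account in Holtz [6, Section 1]. Ofir and Morse [9, Appendix B] recently carried out this argument for stochastic matrices. The idea of working modulo the null space also appears in the literature on singular systems as quotient convergence; see, e.g., Cao [4] and Shi, Wei and Zhang [11]. The triangular route requires a change of basis, a formula for the product, and a transfer of the norm hypothesis to a block. It leaves the first part of the proof untouched.

We shorten both parts. For the second we keep the known idea of factoring out the null space, but let $A$ itself do this. The residuals satisfy
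$$b-Ax_i=AQ_i\cdots Q_1d$$
for a fixed vector $d$, and convergence can be read off from this identity. For the first part, a single argument with Cesàro means replaces the $\{1,2\}$-inverse and the three results quoted above. The proof of the main theorem uses only elementary linear algebra, the Neumann series and the Bolzano–Weierstrass theorem.

Section 2 fixes the notation and puts the algorithm in residual form. Section 3 contains the two arguments, and then recovers the other two convergence theorems of [7]. Section 4 specializes to Markov chains.

## 2. Notation and Preliminaries

Inequalities between vectors or matrices are entrywise, and $e=(1,\ldots,1)^T$. The range, null space and spectral radius of $X$ are denoted by $\mathcal R(X)$, $\mathcal N(X)$ and $\rho(X)$. Matrix norms are submultiplicative.

The group inverse $X^\#$ exists exactly when $\mathcal R(X)\cap\mathcal N(X)=\{0\}$, that is, when $X$ has index at most one. It inverts $X$ on $\mathcal R(X)$ and vanishes on $\mathcal N(X)$. In particular, $X^2X^\#=X$.

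A splitting $X=U-V$ with $U^{-1}\ge O$ is *regular* if $V\ge O$, and *weak regular* if $U^{-1}V\ge O$. The following hypothesis will be used throughout.

**(H)** *The splitting $A=M-N$ is regular, the splittings $M=F_\ell-G_\ell$ are weak regular, and the $E_\ell$ are nonnegative diagonal matrices with sum $I$.*

The next lemma collects standard facts; cf. [2] and [7]. We include the proof.

**Lemma 2.1.** *Assume* (H). *For every $i$:*

(a) $R_i=(I-H_i)M^{-1}$ *and* $O\le R_i\le M^{-1}$;

(b) $(I-H_i)^{-1}$ *exists and is nonnegative;*

(c) $T_i=I-R_iA\ge O$ *and* $\mathcal N(I-T_i)=\mathcal N(A)$.

*Proof.* The three matrices in (2) are nonnegative. Since $F_\ell^{-1}=(I-L_\ell)M^{-1}$, the inner sum defining $R_i$ telescopes, and (a) follows.

A nonsingular nonnegative matrix has no zero row. Hence $v=M^{-1}e>0$ and $R_ie\ge\sum_\ell E_\ell F_\ell^{-1}e>0$. By (a), $H_iv=v-R_ie<v$. Thus $H_i$ is a strict contraction in the maximum norm weighted by $v$, and $(I-H_i)^{-1}=\sum_{j\ge0}H_i^{\,j}\ge O$.

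Finally, $T_i=(I-R_iM)+R_iN=I-R_iA$, and $R_i$ is nonsingular by (a) and (b). □

By (c), Algorithm 1 can be written as
$$x_i=x_{i-1}+R_ir_{i-1},\qquad\text{where } r_i=b-Ax_i. \tag{4}$$

## 3. Convergence of Non-stationary Methods

We first show that the matrices (3) are well defined. This is Theorem 3.1 of [7]. Two ingredients of the proof below are classical. One is the normalization of an unbounded nonnegative sequence, familiar from Perron–Frobenius theory. The other is the monotone iteration behind the range monotonicity of $M$-matrices with property c; cf. [8], [10].

**Theorem 3.1.** *Let $A$ be an $M$-matrix with property c, and assume* (H). *Then, for every $i$, the group inverse $(I-T_i)^\#$ exists and $\rho(T_i)\le1$.*

*Proof.* We drop the subscript $i$ and put $C_k=(I+T+\cdots+T^{k-1})/k\ge O$. It suffices to show that the $C_k$ are bounded. Indeed, if $y=(I-T)x$ and $Ty=y$, then $C_kx=x-\frac{k-1}{2}\,y$, which forces $y=0$. Also, an eigenvalue $\lambda$ of $T$ with $|\lambda|>1$ would give $C_k$ the unbounded eigenvalue $(\lambda^k-1)/(k(\lambda-1))$.

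Suppose that the $C_k$ are unbounded. Then so are the vectors $w_k=C_ke$, which satisfy
$$w_k\ge0,\qquad w_k-e\in\mathcal R(I-T),\qquad (I-T)w_k=(e-T^ke)/k\le e.$$
Take a subsequence along which $\|w_k\|\to\infty$ and $w_k/\|w_k\|$ converges. The limit $z\ne0$ satisfies
$$z\ge0,\qquad z=(I-T)x\ \text{ for some }x,\qquad Tz\ge z.$$

We claim that $x$ can be replaced by a nonnegative vector. Let $u=(I-H)^{-1}z\ge0$. By Lemma 2.1, $z=(I-H)M^{-1}Ax$, so that $Ax=Mu$ and
$$A(x-u)=Nu\ge0.$$
Write $A=s(I-B)$ as in the definition of property c. Then $B(x-u)\le x-u$, so the vectors $B^j(x-u)$ decrease from $x-u$ to a limit $p$, and $Ap=0$. The vector $y=x-p$ therefore satisfies $y\ge u\ge0$ and $(I-T)y=z$, as claimed.

Now, for every $k$,
$$kz\le z+Tz+\cdots+T^{k-1}z=y-T^ky\le y.$$
This is impossible, because $z\ge0$ and $z\ne0$. □

We come to the main result. Its first assertion is Theorem 3.6 of [7].

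**Theorem 3.2.** *Let $A$ be an $M$-matrix with property c, let $b\in\mathcal R(A)$, and assume* (H). *Suppose that the numbers $q(\ell,i)$ are bounded and that, in some matrix norm, $\|Q_i\|<1$ for all $i$. Then, for every $x_0$, Algorithm 1 converges to a solution of* (1).

*The same holds for unbounded $q(\ell,i)$ if $\sup_i\|Q_i\|<1$. In both cases the distance from $x_i$ to the limit is $O(\theta^i)$, for any $\theta\in(0,1)$ that bounds all the $\|Q_i\|$.*

*Proof.* If the $q(\ell,i)$ are bounded, there are only finitely many distinct $Q_i$. So in both cases $\|Q_i\|\le\theta$ for some $\theta\in(0,1)$ and all $i$.

The identity $X^2X^\#=X$, with $X=I-T_i$, gives $(I-T_i)(T_i-Q_i)=O$. Since $\mathcal N(I-T_i)=\mathcal N(A)$, it follows that
$$AQ_i=AT_i=(I-AR_i)A.$$
By (4), $r_i=(I-AR_i)r_{i-1}$, and by consistency, $r_0=Ad$ for some $d$. Hence, by induction,
$$r_i=AQ_i\cdots Q_1d=O(\theta^i).$$
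The $R_i$ are bounded, by Lemma 2.1(a), so $x_i-x_{i-1}=R_ir_{i-1}=O(\theta^i)$. Thus $x_i$ converges at the stated rate, and its limit solves (1) because $r_i\to0$. □

This completes the proof of the main theorem. The argument just given uses only the recursion (4), the boundedness of the $R_i$, the relations $T_i=I-R_iA$ and $\mathcal N(I-T_i)=\mathcal N(A)$, and the bound on the $Q_i$. For this reason it also yields Theorems 3.4 and 3.5 of [7], which we state as corollaries.

**Corollary 3.3.** *Let $A$ be an $M$-matrix with property c, let $b\in\mathcal R(A)$, and assume* (H). *Let $q(\ell,i)$ be independent of $i$, so that $R_i=R$. Suppose that either $0<\alpha<1$, or $\alpha=1$ and every $L_\ell$ has a positive diagonal. Then, for every $x_0$, the iteration $x_i=x_{i-1}+\alpha R(b-Ax_{i-1})$ converges to a solution of* (1).

*Proof.* Let $T=I-\alpha RA=(1-\alpha)I+\alpha T_1$. By Theorem 3.1, $\rho(T)\le1$ and $(I-T)^\#$ exists. In both cases $T\ge\delta I$ for some $\delta>0$.

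By the Perron–Frobenius theorem, the spectral radius of a nonnegative matrix is one of its eigenvalues. So $\delta+\rho(T-\delta I)$ is an eigenvalue of $T$, and it is at most one. Every eigenvalue $\lambda$ of $T$ thus satisfies $|\lambda-\delta|\le1-\delta$, so that $\lambda=1$ or $|\lambda|<1$.

The matrix $Q=T(I-T)(I-T)^\#$ vanishes on $\mathcal N(I-T)$. It agrees with $T$ on the invariant complement $\mathcal R(I-T)$, where one is not an eigenvalue. Hence $\rho(Q)<1$, and $\|Q\|<1$ in some matrix norm. The proof of Theorem 3.2 now applies with $\alpha R$ in place of $R_i$. □

**Corollary 3.4.** *Let $T_1,T_2,\ldots$ be any bounded sequence of complex $n\times n$ matrices such that each $(I-T_i)^\#$ exists and $\mathcal N(I-T_i)=S$ for all $i$. Suppose that the matrices* (3) *satisfy $\sup_i\|Q_i\|<1$ in some matrix norm. Then $T_i\cdots T_1$ converges to a projection onto $S$.*

*Proof.* Let $A$ be the orthogonal projection with null space $S$, and take $b=0$ and $R_i=I-T_i$. Then $T_i=I-R_iA$, and $x_i=T_i\cdots T_1x_0$ satisfies (4). By the proof of Theorem 3.2, $x_i$ converges to a vector in $S$. This vector is $x_0$ if $x_0\in S$. □

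## 4. Application to finite Markov chains

Let $B$ be column stochastic, and take $A=I-B$ and $b=0$. It is well known that $A$ has property c [1], but even this fact can be bypassed. The proof of Theorem 3.1 needs only that the decreasing sequence $B^j(x-u)$ be bounded, and this is clear when $B$ is stochastic. Conditions under which the Block-Jacobi splitting of $A$ is regular are given in [7, Theorem 4.1].

**Corollary 4.1.** *Let $A=I-B$ with $B$ column stochastic, let $b=0$, and assume* (H). *Suppose that $\sup_i\|Q_i\|<1$ in some matrix norm. If $x_0>0$, then the iterates of Algorithm 1, normalized as $x_i/(e^Tx_i)$, converge to a stationary distribution of the chain.*

*Proof.* By Theorem 3.2, $x_i$ tends to some $x\in\mathcal N(A)$. Choose a stationary distribution $\pi$ and $c>0$ with $x_0\ge c\pi$. Since $T_i\ge O$ and $T_i\pi=\pi$, we have $x_i\ge c\pi$ for all $i$. Hence $x\ge0$ and $e^Tx\ge c>0$, so $x/(e^Tx)$ is a stationary distribution. □
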